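# Counting Survivors Is Nearly Minimax Optimal for Survival Bandits When Delay Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a trial with a survival endpoint, each reward arrives after a delay equal to the reward. We show that when this delay is the main source of regret, completed outcomes can be discarded. Our *survivor urn* gives patient $t$ treatment $i$ with probability proportional to $n_t(i)+1+\frac12\log t$, where $n_t(i)$ counts the patients currently surviving on $i$. For $K$ arms with nonnegative rewards of finite mean, its regret is at most a logarithmic factor times $KT+\sum_{k<T}\mathbb E(r^*-k)_+$, where $r^*$ is the optimal arm's reward.

Under a moment bound $\mathbb E(r^*)^{1+\varepsilon}\le\sigma^{1+\varepsilon}$, with $0<\varepsilon\le1$ and $T\ge\max\{K,\sigma\}$, we show that the minimax regret is the larger of a statistical term and a delay term, up to one logarithm. Whenever the delay term is larger, the urn attains this rate without knowing $\sigma$, $\varepsilon$ or $T$. A tuned variant with longer memory covers the other case.

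Under Poisson accrual at rate $\lambda$, the urn with a constant pseudo-count belongs to a family of rules whose steady state is exactly a Gibbs law in the true mean survival. Among time-invariant rules that see only survivors, the minimax long-run loss per patient is exactly $W((K-1)/e)/\lambda$, where $W$ is the Lambert function.

## 1 INTRODUCTION

Response-adaptive trials aim to move patients toward the better treatment while the trial is running. Survival endpoints make this difficult. A patient's progression-free survival is known only once the disease progresses, so the best outcomes are the last to arrive.

Tang, Wang and Zheng (2024) modelled this as a multi-armed bandit whose delay equals its reward, assuming only finite means. Their algorithm averages censored outcomes and adds a confidence bonus. Later work sharpened the delay term for bounded rewards (Schlisselberg et al., 2025). Both methods keep a record of outcomes and correct for those still pending.

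When the delay equals the reward, however, the pending patients are informative in themselves, because a better treatment accumulates more of them. This suggests a more basic question. *How well can a trial do if it knows only how many patients are currently surviving on each treatment?*

One would expect it to do badly. If survival times have mean and standard deviation of order $M$ rounds, about $M$ patients are present at a time. A fixed sample of that size determines a mean only to within about $\sqrt M$ rounds. Nevertheless, we show that a rule using only these counts loses $\mathcal O(K\log T)$ rounds per patient, plus a start-up cost that any algorithm must pay in the worst case, up to logarithms. The survivors reflect earlier allocations, which reflect earlier survivors, so the counts accumulate evidence over many generations of patients.

### 1.1 Our Contributions

**Learning from counts.** We prove a finite-time regret bound for an urn with no tuning parameter, assuming only nonnegative rewards with finite means. The bound involves only the optimal arm's distribution (Theorem 1).

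**Optimality.** On every $(1+\varepsilon)$-moment class with $T\ge\max\{K,\sigma\}$, the urn is within one logarithm of the best unrestricted algorithm whenever the delay term dominates. A tuned variant that remembers patients after progression is within one logarithm in the other case (Theorems 2 and 5).

**The cost of forgetting.** For rewards with a known bound $M\le T$ and fixed $K$, the minimax regret of count-based rules lies between orders $M^2+T$ and $M^2+T\log(1+M)$ (Theorems 3, 5 and 6). A term linear in $T$ is therefore unavoidable for such rules.

**An exact steady state.** Under Poisson accrual, posterior sampling fitted only to the survivors' treatment records has a Gibbs steady state. This holds for arbitrary covariates and multi-stage regimes with bounded mean survival (Theorem 4). For $K$ arms, one such rule has exactly the smallest worst-case long-run loss among time-invariant survivor-only rules (Theorem 6).

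### 1.2 Related Literature

For rewards in $[0,M]$, Tang et al. (2024) obtain regret $\mathcal O(M\sqrt{KT\log T}+KM^2)$. Their problem-independent bounds for unbounded rewards impose tail conditions on every arm. Schlisselberg et al. (2025) reduce the additive term to at most $M^2$, up to logarithms, for known $M$. One of their confidence bounds uses the number of pending pulls alongside recorded outcomes. That is the closest use of our statistic that we know of.

Lancewicki et al. (2021) and Han (2026) study general reward-dependent delays, and Schlisselberg et al. (2026) study linear bandits. Cui and Papanicolaou (2026) and Xu et al. (2026) use Kaplan–Meier and Cox estimates. In the Bayesian model of Eick (1988), the number of living patients supplements the posterior.

Urn designs have a long history in clinical trials (Wei and Durham, 1978; Ivanova, 2003), and finite-memory bandits were studied by Cover and Hellman (1970). Copying individuals who persist longer is also an old mechanism. It appears in population genetics (Moran, 1958) and in the weighted voter model (Valentini et al., 2014). Celis et al. (2017) bound the regret of a related imitation process with binary rewards. Our two regret terms resemble the genetic mutation load and the cost of selection of Haldane (1957). Our contribution is a finite-time analysis for arbitrary lifetime distributions, and its near-optimality.

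The Gibbs law has the form of Wright's (1931) stationary distribution. Its single-treatment case is an instance of insensitivity in queueing networks (Bonald and Proutière, 2002; Zachary, 2007), and our time-reversal proof follows that tradition. Fitting a policy to reward-weighted behaviour appears in Dayan and Hinton (1997) and Hoffman et al. (2007).

## 2 PROBLEM SETTING

**Notations.** We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Logarithms are natural, and $\ell=1+\log(K+T)$.

**The reward-dependent delay model.** There are $K\ge2$ arms. Arm $i$ has a reward distribution on $[0,\infty)$ with finite mean $\mu_i$. In round $t$ the learner draws $a_t$ from a distribution $p_t$, and a fresh reward $r_t$ is generated from that arm. The reward is revealed at the end of round $t+d_t$, where $d_t=\lceil r_t\rceil$. The *census* at the start of round $t$ is

$$n_t(i)=\#\{s<t:\ a_s=i,\ d_s\ge t-s\},\qquad N_t=\sum_i n_t(i).$$

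A *census rule* chooses $p_t$ as a function of $t$ and $n_t$ alone. It cannot see completed outcomes, past allocations or the survivors' ages.

**Performance criterion.** Let $i^*$ be an optimal arm, with mean $\mu^*$, generic reward $r^*$ and delay $d^*=\lceil r^*\rceil$. The expected regret is

$$\mathbb E[R_T]=T\mu^*-\mathbb E\sum_{t=1}^T r_t .$$

## 3 OUR ALGORITHM: THE SURVIVOR URN

The motivation is as follows. An arm played at a steady rate $p(i)$ has about $p(i)\mu_i$ survivors. If $p(i)=(n(i)+\alpha)/Z$, an equilibrium therefore has $p(i)\approx\alpha/(Z-\mu_i)$. This forces $Z>\mu^*$, so the number of survivors, $Z-K\alpha$, is within $K\alpha$ of $\mu^*$.

The analysis must justify this despite fluctuations of order $\sqrt{\mu^*}$, in a process whose counts are not Markov.

### 3.1 Algorithm

**Algorithm 1: Survivor urn**

> **For** $t=1,2,\dots$
> 1. Set $\alpha_t=1+\frac12\log t$.
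> 2. Draw $a_t$ from $p_t(i)=\dfrac{n_t(i)+\alpha_t}{N_t+K\alpha_t}$.

Thus each patient adds a ball to an urn at treatment and removes it at progression.

For $L\ge1$, the *$L$-stretched urn* keeps the ball of patient $s$ for $\lceil Lr_s\rceil$ rounds. This is implementable because $r_s$ is revealed by the time the ball is due for removal. For $L=1$ it is Algorithm 1. For $L>1$ it is no longer a census rule.

Both analyses rest on an inequality that holds for every allocation rule.

**Proposition 1.** *Let $X_s=\lceil Lr_s\rceil$, and define $n_t(i)$ with $X_s$ in place of $d_s$. Fix an arm $i$ and an interval $I=\{t_0,\dots,t_0+m-1\}$. Suppose that throughout $I$:*

- *pulls of $i$ produce holding times distributed as $X$, with $\mathbb EX<\infty$;*
- *$p_t(i)$ is bounded away from zero;*
- *$\alpha_t\ge1+\frac12\log(1+\mathbb E[X\wedge(t-t_0)])$.*

*Then*

$$\sum_{t\in I}\mathbb E\,\frac{n_t(i)+\alpha_t}{p_t(i)}\ \ge\ m\,\mathbb EX-\sum_{k=0}^{m-1}\Big(1+\mathbb E\log\frac1{p_{t_0+k}(i)}\Big)\mathbb E(X-k)_+ .$$

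The proof is in Appendix B. It compares $\log p_t(i)$ with a weighted average of its past values. The pseudo-count $\alpha_t$ pays for the randomness in each comparison, and the comparisons telescope.

### 3.2 Regret Analysis

**Theorem 1.** *For nonnegative rewards with finite means and every $T$, Algorithm 1 satisfies*

$$\mathbb E[R_T]\le(K\alpha_T+1)T+\sum_{k=0}^{T-1}\big(1+\log(K+k)\big)\,\mathbb E(d^*-k)_+ .$$

*Proof.* Apply Proposition 1 to $i^*$ on $\{1,\dots,T\}$. For the urn, $(n_t(i^*)+\alpha_t)/p_t(i^*)=N_t+K\alpha_t$ and $p_t(i^*)\ge1/(K+t-1)$. Patient $s$ is counted in at most $d_s$ censuses, so

$$\sum_{t\le T}N_t\le\sum_{s\le T}d_s\le T+\sum_{s\le T}r_s .$$

The result follows because $\mathbb Ed^*\ge\mu^*$. □

**Remark 1.** The urn also tracks changes in the treatments. Suppose the reward distributions are constant on each of $J$ fixed but unknown intervals of enrolment times. Let $d_j^*$ be the delay of the best arm on interval $j$. Applying Proposition 1 on each interval bounds the regret against these best arms by $(K\alpha_T+1)T+\ell\sum_{j\le J}\mathbb E(d_j^*)^2$.

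For $\sigma>0$ and $\varepsilon\in(0,1]$, define

$$R_{\rm stat}=\sigma K^{\frac{\varepsilon}{1+\varepsilon}}T^{\frac1{1+\varepsilon}},\qquad R_{\rm delay}=\sigma^{1+\varepsilon}T^{1-\varepsilon}.$$

The first is the heavy-tailed bandit rate without delays (Bubeck et al., 2013). For $\varepsilon=1$ the two terms are $\sigma\sqrt{KT}$ and $\sigma^2$. In general, $R_{\rm delay}\ge R_{\rm stat}$ exactly when $KT^\varepsilon\le\sigma^{1+\varepsilon}$.

**Theorem 2 (Problem-independent).** *Suppose $\mathbb E(r^*)^{1+\varepsilon}\le\sigma^{1+\varepsilon}$.*

*(a) If $R_{\rm delay}\ge R_{\rm stat}$, Algorithm 1 has $\mathbb E[R_T]\le4\ell R_{\rm delay}$.*

*(b) Otherwise, the stretched urn with $L=(KT^\varepsilon)^{1/(1+\varepsilon)}/\sigma$ has $\mathbb E[R_T]\le4\ell R_{\rm stat}$.*

For $T\ge\max\{K,\sigma\}$, Theorem 5 shows that both bounds are within a factor $64\ell$ of the minimax regret. In part (a), one rule achieves this for all $\sigma$, $\varepsilon$ and $T$ at once. The suboptimal arms need no moment beyond the first.

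## 4 TIGHTER REGRET BOUNDS FOR SPECIAL CASES

### 4.1 Rewards with Bounded Support

**Theorem 3.** *Suppose rewards lie in $[0,M]$ for a known integer $M\ge1$. Randomize uniformly for $M$ rounds, then run the urn with the constant pseudo-count $\alpha=1+\frac12\log(1+M)$. This census rule satisfies*

$$\mathbb E[R_T]\le(K\alpha+1)T+(1+\log K)M^2 .$$

For fixed $K$ and $M\le T\le M^2/\log(1+M)$, this is within a constant factor of the minimax regret over all algorithms, by Theorem 5(a).

### 4.2 Poisson Accrual

Now let patients arrive as a Poisson process of rate $\lambda$ and remain for exactly their lifetimes. One round corresponds to $1/\lambda$ units of time. In this setting the steady state can be computed exactly, for a much larger class of problems.

Each patient accumulates a *record*, which contains their age and the observations and treatments so far. A *regime* $\theta$ assigns probabilities to finitely many treatments, given the record. Let $\pi_\theta(h)$ be the product of the probabilities that $\theta$ assigns to the treatments in a record $h$.

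Patients respond independently, through a common mechanism that is otherwise arbitrary and unknown. We assume that under every regime a patient almost surely needs finitely many decisions. We also assume that the mean lifetimes $\mu(\theta)$ are bounded.

**Algorithm 2: Posterior sampling on survivors**

> **Input:** a prior $\Pi$ on regimes.
> **Whenever** a patient needs a treatment:
> 1. Let $c$ be the collection of current records of all patients present.
> 2. Draw $\theta$ from the law proportional to $\prod_{h\in c}\pi_\theta(h)\,\Pi(d\theta)$.
> 3. Follow $\theta$ for this decision.

The likelihood in step 2 contains no model of survival. Suppose each patient has a single decision and $\theta$ is a distribution over $K$ arms. Then the symmetric Dirichlet$(\alpha)$ prior gives the survivor urn with constant pseudo-count $\alpha$.

**Theorem 4.** *Under these assumptions, let*

$$G(d\theta)\ \propto\ e^{\lambda\mu(\theta)}\,\Pi(d\theta).$$

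*Algorithm 2 has the following stationary law: draw $\theta\sim G$, and take the steady-state survivors of a trial in which everyone follows $\theta$. From an empty start, the average lifetime per patient converges almost surely to $\int\mu\,dG$.*

Define the *long-run loss* as the best mean lifetime among the regimes or arms considered, minus this limit. Let $w_K=W((K-1)/e)$, so that $w_Ke^{1+w_K}=K-1$. Then $w_2\approx0.278$, and $w_K\sim\log K$ as $K\to\infty$.

**Corollary 1.** *Under Poisson accrual:*

*(a) The $K$-armed urn with constant $\alpha\ge1$ has long-run loss at most $(K-1)\alpha/\lambda$.*

*(b) Algorithm 2 with a uniform prior on any $K$ regimes has long-run loss at most $w_K/\lambda$.*

For $K$ arms, the rule in (b) repeats the survivors' treatment and randomizes when there are no survivors. It can take time exponential in $\lambda\mu^*$ to settle. Theorem 4 gives no convergence rate, so the finite-time analysis of Section 3 is needed separately.

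## 5 LOWER BOUND

We first consider algorithms with unlimited memory, in the model of Section 2.

**Theorem 5.** *Fix any algorithm.*

*(a) For every finite-mean law of $r^*$ and every integer $0\le k<T$, some instance whose optimal arm has this law gives*

$$\mathbb E[R_T]\ge\tfrac12(k+1)\,\mathbb E(r^*-k)_+ .$$

*In particular, for integer $M\le T$, some instance with rewards in $[0,M]$ gives regret at least $M^2/8$.*

*(b) If $T\ge\max\{K,\sigma\}$, some instance in which every arm has $(1+\varepsilon)$-th moment at most $\sigma^{1+\varepsilon}$ gives*

$$\mathbb E[R_T]\ge\tfrac1{16}\max\{R_{\rm stat},R_{\rm delay}\}.$$

The next result measures what is lost by seeing only survivors.

**Theorem 6.**

*(a) In the model of Section 2, every census rule has regret at least $T/8$ on some instance with rewards in $\{0,1\}$.*

*(b) Under Poisson accrual with $K$ arms, consider any rule whose allocation probabilities are a fixed function of the survivors' records. Its long-run loss is at least $w_K/\lambda$ on some instance.*

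*(c) Under Poisson accrual with two arms, consider any rule whose allocation probabilities are a fixed function of the census. Fix any $\mu\ge2/\lambda$. The supremum of its long-run loss, over instances with both means within $2/\lambda$ of $\mu$, is at least $w_2/\lambda$.*

Part (b) and Corollary 1(b) identify the minimax long-run loss exactly. Part (c) shows that for two arms the same constant is optimal at every scale. It persists even when survival is so long that the census is almost never empty.

## 6 CONCLUSION

When the delay equals the reward, the pending patients carry enough information to run a trial. In the delay-dominated regime, counting them is minimax optimal up to a logarithm, with no estimator or censoring level. Under Poisson accrual, the same principle gives an exact Gibbs law.

Three limitations remain. We do not obtain the near-logarithmic problem-dependent regret of Tang et al. (2024), and Theorem 6(a) excludes such a guarantee for census rules. The optimal finite-time dependence on $K$ for census rules is open outside the delay-dominated regime. For general multi-stage regimes, we prove only the steady-state result.

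# Supplementary Material

## A PRELIMINARIES: AN AUXILIARY LEMMA

In the following lemma, $v$ may depend on all the observations. This lets us divide by the current allocation probability, which is correlated with the census.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_k\in\{0,1\}$ be adapted to a filtration $(\mathcal G_s)$, with $\mathbb P(\xi_s=1\mid\mathcal G_{s-1})=b_sp_s$. Here $b_s\in[0,1]$ is deterministic and $p_s\in(0,1]$ is $\mathcal G_{s-1}$-measurable. Put $B=\sum_sb_s$ and $n=\sum_s\xi_s$. Let $v\in(0,1]$ be any random variable, and suppose $v$ and the $p_s$ are bounded away from zero. If $\alpha\ge1+\frac12\log(1+B)$, then*

$$\mathbb E\,\frac{n+\alpha}{v}\ \ge\ B+\mathbb E\sum_{s=1}^kb_s\log\frac{p_s}{v}.$$

*Proof.* Define

$$V_s=1+\sum_{j\le s}b_j,\qquad x_s=\frac12+\sum_{j\le s}\Big(\xi_j+\frac{b_j}{2V_{j-1}}\Big),\qquad H_s=V_s\log\frac{x_s}{V_s}.$$

We claim that

$$\mathbb E[H_s-H_{s-1}\mid\mathcal G_{s-1}]\ge b_s\log p_s. \tag{1}$$

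Abbreviate $b=b_s$, $p=p_s$, $V=V_{s-1}$ and $x=x_{s-1}$. Set $V'=V+b$, $x'=x+b/(2V)$ and $g=\log(1+1/x')$. Then

$$\mathbb E[H_s\mid\mathcal G_{s-1}]=V'\log(x'/V')+b\,pV'g .$$

Since $pV'g\ge1+\log(pV'g)$, the left side of (1) minus the right side is at least

$$V\log\frac{x'}x+b\log(x'g)+\Big(b-V\log\frac{V'}V\Big).$$

The first term is at least $V(x'-x)/x'=b/(2x')$. The second is at least $-b/(2x')$, because $g\ge1/(x'+\frac12)$. The third is nonnegative. This proves (1).

Since $H_0=-\log2$, summing gives

$$\mathbb E\sum_sb_s\log p_s\le\mathbb EH_k+\log2. \tag{2}$$

Next, $b_s\le1$ implies

$$\sum_s\frac{b_s}{V_{s-1}}\le\sum_s\frac{b_s}{V_s}+\sum_s\Big(\frac1{V_{s-1}}-\frac1{V_s}\Big)\le\log(1+B)+1 ,$$

so $x_k\le n+\alpha$. Using $\log z\le z-1$ and $\log v\le0$,

$$H_k=V_k\log\frac{x_k}{V_kv}+V_k\log v\le\frac{n+\alpha}{v}-(1+B)+B\log v .$$

Substitute this into (2) and use $\log2<1$. □

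## B OMITTED PROOFS IN SECTION 3

**Proof of Proposition 1.** Write $S(u)=\mathbb P(X\ge u)$ and $y_t=\log(1/p_t(i))\ge0$. Note that $\sum_{u=1}^kS(u)=\mathbb E[X\wedge k]$.

Let $\mathcal G_s$ contain all arms and rewards generated through round $s$, whether or not they have been revealed, together with any randomness used to form $p_{s+1}$. Fix $t\in I$. For $t_0\le s<t$, put $\xi_s=\mathbb I\{a_s=i,\ X_s\ge t-s\}$. Its conditional mean given $\mathcal G_{s-1}$ is $S(t-s)p_s(i)$, and $\sum_s\xi_s\le n_t(i)$. Lemma A.1 with $v=p_t(i)$ gives

$$\mathbb E\,\frac{n_t(i)+\alpha_t}{p_t(i)}\ge\mathbb E[X\wedge(t-t_0)]+\sum_{s=t_0}^{t-1}S(t-s)\,\mathbb E[y_t-y_s].$$

Sum over $t\in I$. The first terms sum to $m\,\mathbb EX-\sum_{k<m}\mathbb E(X-k)_+$. In the double sum, the coefficient of $\mathbb Ey_{t_0+k}$ is

$$\mathbb E[X\wedge k]-\mathbb E[X\wedge(m-1-k)]\ \ge\ -\mathbb E(X-k)_+ .$$

Since $y_t\ge0$, the proposition follows. □

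**Proof of Theorem 2.** Let $X^*=\lceil Lr^*\rceil$. Argue as for Theorem 1, and use $\sum_{k<T}(X^*-k)_+\le X^*(X^*\wedge T)$. This gives

$$T\,\mathbb EX^*-\mathbb E\sum_{t\le T}X_t\le K\alpha_TT+\ell\,\mathbb E[X^*(X^*\wedge T)].$$

The left side is at least $L\,\mathbb E[R_T]-T$. Also,

$$X^*(X^*\wedge T)\le Lr^*\big((Lr^*\wedge T)+1\big)+T .$$

Since $K\alpha_T+1+\ell\le2K\ell$ and $a\wedge b\le a^\varepsilon b^{1-\varepsilon}$,

$$\mathbb E[R_T]\le\ell\Big(\frac{2KT}L+\mu^*+\sigma^{1+\varepsilon}L^\varepsilon T^{1-\varepsilon}\Big).$$

We always have $\mu^*\le\sigma\le R_{\rm stat}$. In case (a), $L=1$ and $KT\le R_{\rm delay}$. In case (b), the stated $L$ exceeds one, and both $KT/L$ and $\sigma^{1+\varepsilon}L^\varepsilon T^{1-\varepsilon}$ equal $R_{\rm stat}$. □

## C OMITTED PROOFS IN SECTION 4.1

**Proof of Theorem 3.** If $T\le M$, the regret is at most $M^2$. Otherwise, apply Proposition 1 to $i^*$ on $\{1,\dots,T\}$. Its condition on $\alpha$ holds because $d^*\le M$.

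For $t\le M$, uniform randomization makes the summand on the left equal to $\mathbb E[d^*\wedge(t-1)]+K\alpha$. For $t>M$, the summand is $\mathbb EN_t+K\alpha$. On the right, only $k<M$ contributes, and there $p_{k+1}(i^*)=1/K$. Hence

$$T\,\mathbb Ed^*-\sum_{t=M+1}^T\mathbb EN_t\le K\alpha T+\sum_{k<M}\Big(\mathbb E[d^*\wedge k]+(1+\log K)\,\mathbb E(d^*-k)_+\Big).$$

Each summand on the right is at most $(1+\log K)M$. Finish with $\sum_tN_t\le T+\sum_tr_t$ and $\mathbb Ed^*\ge\mu^*$. □

## D OMITTED PROOFS IN SECTION 4.2

**Proof of Theorem 4.**

*Step 1: a reference trial.* Consider a trial, run on the whole time axis, in which each patient follows an independent regime drawn from $\Pi$. The entry times, marked with complete records, form a marked Poisson process of rate $\lambda$. Shifting each point by its lifetime shows that the exit times, with the same marks, form a marked Poisson process with the same law.

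Let $c_t$ be the collection of current records at time $t$, and let $Q$ be its law in the reference trial. Put

$$\bar\pi(h)=\int\pi_\theta(h)\,d\Pi,\qquad \Lambda_\theta(h)=\frac{\pi_\theta(h)}{\bar\pi(h)},\qquad F(c)=\int\prod_{h\in c}\Lambda_\theta(h)\,d\Pi .$$

The response mechanism cancels from likelihood ratios. So, for $\Pi$-almost every $\theta$, $\Lambda_\theta$ is the density of a partial or complete record under $\theta$ relative to the reference. In particular, a complete reference record $h$ has $\mathbb E\Lambda_\theta(h)=1$. Therefore, for every fixed $c$,

$$\mathbb E_h\,F(c\cup\{h\})=F(c). \tag{3}$$

If everyone follows $\theta$, the steady-state records form a Poisson process of total mass $\lambda\mu(\theta)$. Its density relative to $Q$ is

$$e^{\lambda(\bar\mu-\mu(\theta))}\prod_{h\in c}\Lambda_\theta(h),\qquad\text{where }\bar\mu=\int\mu\,d\Pi .$$

Averaging over $G$ shows that the proposed stationary law has density proportional to $F$.

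*Step 2: invariance.* Suppose a decision changes $c$ to $c'$. Its probability under Algorithm 2, divided by its reference probability, is $F(c')/F(c)$. Start Algorithm 2 from the proposed law. Up to a normalizing constant, its path on $[0,t]$ has density

$$F(c_0)\prod_{\text{decisions}}\frac{F(\text{after})}{F(\text{before})}
=F(c_t)\prod_{\text{exits}}\frac{F(\text{before})}{F(\text{after})}. \tag{4}$$

The identity holds because $F$ changes only at decisions and exits. We set $0/0=1$, so both sides vanish if $F$ ever does. Almost surely no two patients have simultaneous events.

In the reference trial, condition on all patients who exit after $t$. They determine $c_t$. Condition also on the exit times in $(0,t]$, and reveal the corresponding complete records in reverse order of exit.

At each exit, the configuration just after it consists of patients who exit later, so it is already known. The exiting record is an independent reference record. By (3), each factor of the last product in (4) has conditional mean one. The whole product therefore has conditional mean one, and under Algorithm 2 the law of $c_t$ again has density proportional to $F$.

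*Step 3: long-run averages.* The stationary law gives positive mass to the empty state. Without new arrivals, Algorithm 2 treats the current patients as if a single $\theta$ had been drawn from the posterior and then followed. They all exit in finite time, so the empty state is accessible from almost every state.

The process started empty is therefore positive recurrent and regenerative, and its time averages are given by the stationary law. The average number of patients present is $\lambda\int\mu\,dG$. Over each cycle between empty states, the integral of the number present equals the sum of the lifetimes. Dividing by the arrival rate completes the proof. □

**Proof of Corollary 1.** (a) Write $\theta=(1-\rho)e_{i^*}+\rho\theta'$, with $\theta'$ supported on the other arms. Under the Dirichlet prior, $\rho\sim\mathrm{Beta}((K-1)\alpha,\alpha)$ independently of $\theta'$. The loss of $\theta$ is $\rho\Delta$, where $\Delta=\mu^*-\mu(\theta')$.

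Given $\theta'$ with $\Delta>0$, the density of $\rho$ under $G$ is proportional to

$$\rho^{(K-1)\alpha-1}e^{-\lambda\Delta\rho}\cdot(1-\rho)^{\alpha-1}\,\mathbb I\{\rho<1\}.$$

This is a Gamma density times a nonincreasing function. Its mean is therefore at most the Gamma mean, $(K-1)\alpha/(\lambda\Delta)$.

(b) Let $\delta_j$ be $\lambda$ times the gap of regime $j$. With sums over the $K-1$ regimes other than a best one, $\lambda$ times the loss equals

$$\frac{\sum_j\delta_je^{-\delta_j}}{1+\sum_je^{-\delta_j}} .$$

Since $\max_\delta(\delta-w)e^{-\delta}=e^{-1-w}$,

$$\sum_j(\delta_j-w_K)e^{-\delta_j}\le(K-1)e^{-1-w_K}=w_K .$$

Rearranging shows that the ratio is at most $w_K$. □

## E OMITTED PROOFS IN SECTION 5

**Proof of Theorem 5.** (a) Consider two instances. In instance $i\in\{1,2\}$, arm $i$ has the law of $r^*$ and every other arm has the law of $r^*\wedge k$. The gap is $\mathbb E(r^*-k)_+$.

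Before round $k+1$ is played, only rewards at most $k-1$ can have been revealed. The first $k+1$ actions therefore have the same law in both instances. One of arms 1 and 2 is played at most $(k+1)/2$ times in expectation during these rounds. The instance in which that arm is optimal gives the bound. For the bounded case, take $r^*\equiv M$ and $k=\lfloor M/2\rfloor$.

(b) Let $r^*=2T$ with probability $(\sigma/2T)^{1+\varepsilon}$, and $r^*=0$ otherwise. Part (a) with $k=T-1$ gives regret at least $R_{\rm delay}/8$.

For the other term we use the standard construction (Bubeck et al., 2013) and reveal rewards immediately. Put $q=K/(8T)$ and $b=\sigma(2q)^{-1/(1+\varepsilon)}$. When all arms are $b\cdot\mathrm{Bernoulli}(q)$, some arm $i$ is played at most $T/K\le T/2$ times in expectation. Change that arm to $b\cdot\mathrm{Bernoulli}(2q)$, which still satisfies the moment bound.

Since $\mathrm{KL}(\mathrm{Bernoulli}(q),\mathrm{Bernoulli}(2q))\le q$, the divergence between the two histories is at most $qT/K=1/8$. By Pinsker's inequality, arm $i$ is now played at most $3T/4$ times in expectation. The regret is at least $bqT/4\ge R_{\rm stat}/16$. □

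**Proof of Theorem 6.** (a) In instance $i\in\{1,2\}$, let arm $i$ be $\mathrm{Bernoulli}(1/2)$ and let the other arms be zero. In each round the census is empty with probability at least $1/2$. The rule then uses a distribution $q_t$ that does not depend on the instance. The regret in instance $i$ is at least $\frac14\sum_t(1-q_t(i))$. The average over the two instances is at least $T/8$.

(b) Rescale time so that $\lambda=1$. In the empty state, some arm $i$ is chosen with probability $q\le1/K$. Give it the constant lifetime $\delta=1+w_K$, and give the other arms lifetime zero. If $q=0$, the loss is $\delta$.

Otherwise, start a new cycle whenever a patient on arm $i$ exits and leaves the trial empty. In each cycle, at least $K-1$ patients in expectation receive other arms before arm $i$ is chosen. After that, the cycle ends no later than the first interarrival gap longer than $\delta$. It therefore contains at most $e^\delta$ patients on arm $i$ in expectation. By the renewal-reward theorem, the long-run loss is at least

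$$\frac{\delta(K-1)}{K-1+e^\delta}=w_K .$$

(c) Again take $\lambda=1$. Let $p(k,l)$ be the probability of arm 1 when the census is $(k,l)$. Give arm 2 an exponential lifetime of mean $\mu$. Give arm 1 an exponential lifetime of mean $x/\eta$ with probability $\eta$, and lifetime zero otherwise. Its mean is $x$.

The census is then a Markov chain with the following rates:

| Coordinate | Up | Down |
|---|---|---|
| $k$ | $\eta\,p(k,l)$ | $\eta k/x$ |
| $l$ | $1-p(k,l)$ | $l/\mu$ |

The chain has a unique stationary law $P_\eta$. Its marginals are stochastically dominated by Poisson laws of means $x$ and $\mu$, so the family $(P_\eta)$ is tight. Let $P$ be a limit point as $\eta\to0$.

Passing to the limit in the balance equations shows that $P(k,\cdot)$ is invariant for the $l$-chain with $k$ frozen. That chain has a unique stationary law, which does not depend on $x$. Let $\bar p(k)\in[0,1]$ be the mean of $p(k,\cdot)$ under it.

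Write $P(k)$ for the first marginal. Balancing the flow between $k$ and $k+1$ gives $(k+1)P(k+1)=x\,\bar p(k)P(k)$. Hence

$$P(k)=\frac{c_kx^k}{k!\,g(x)},\qquad c_k=\prod_{j<k}\bar p(j),\qquad g(x)=\sum_{k\ge0}\frac{c_kx^k}{k!}.$$

Poisson arrivals see time averages. So, as $\eta\to0$, the long-run share of patients given arm 1 tends to

$$s(x)=\sum_kP(k)\bar p(k)=g'(x)/g(x).$$

The sequence $c_k$ is nonincreasing, so $g''\le g'$. It follows that

$$s'(x)\le s(x)\big(1-s(x)\big).$$

Let $\delta=1+w_2<2$, and compare $s$ with solutions of the logistic equation. If $s(\mu)\le\frac12$, then $1-s(\mu+\delta)\ge1/(1+e^\delta)$. If $s(\mu)\ge\frac12$, then $s(\mu-\delta)\ge1/(1+e^\delta)$. In either case the limiting loss at one of $x=\mu\pm\delta$ is at least $\delta/(1+e^\delta)=w_2$. □
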